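\documentclass[10pt]{article}
\usepackage[fleqn]{amsmath}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{lem}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.6em}{0.6em}\medskip}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\capa}{cap}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Pixelwise convergence of primal-dual fixed-point algorithms:\\ capacity, dimension and the coarea formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
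Fully splitting schemes are used on very large images because each iteration only combines neighboring pixels. Their standard error bounds, however, grow with the number of pixels. In this paper, we determine when a number of iterations independent of the image size makes every pixel accurate. For three-term denoising problems on a graph of bounded degree, we show that the smallest worst-case error of a local algorithm is, up to constants, the square root of a capacity. A size-independent rate therefore exists if and only if the graph is recurrent. On $\Z^d$ the optimal error after $N$ iterations has order $N^{-1/2}$ for $d=1$, $(\log N)^{-1/2}$ for $d=2$ and $1$ for $d\ge3$, and the primal-dual fixed-point (PDFP) algorithm with decreasing steps and averaging attains it. We then classify discrete total variations in dimension $d\geq3$. If the coarea formula holds, a regularized PDFP reaches the nearly optimal error $O(N^{-1}\log^{3/2}N)$ at every pixel. If it fails, as it does for the usual isotropic total variation, every local algorithm keeps a fixed worst-case error until information has crossed the image.
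\end{abstract}

\section{Introduction}

This paper is concerned with the pixelwise accuracy of explicit algorithms for the minimization problem
\begin{align}\label{P}
 \min_{x\in\R^\Omega}\quad f_1(x)+f_2(Bx)+f_3(x),\qquad f_1(x)=\tfrac12\|x-a\|^2 .
\end{align}
Here $\Omega$ is a finite set of pixels, each block of $Bx$ involves a few neighboring pixels, $f_2$ is a sum of Lipschitz convex functions of these blocks, and $f_3$ is a sum of convex functions of single pixels. Two examples are the fused LASSO signal approximator and total variation denoising with a nonnegativity constraint,
\begin{align}
 &\min_x\quad \tfrac12\|x-a\|^2+\mu_1\sum_i|x_{i+1}-x_i|+\mu_2\|x\|_1,\label{FL}\\
 &\min_{x\ge0}\quad \tfrac12\|x-a\|^2+\mu_1\sum_i\big\|(x_{i+e_1}-x_i,\dots,x_{i+e_d}-x_i)\big\|_p .\label{TV}
\end{align}
The total variation is called anisotropic for $p=1$ and isotropic for $p=2$.

Chen, Huang and Zhang \cite{CHZ} introduced the primal-dual fixed-point (PDFP) algorithm for sums of three functions and applied it to these two regularizers. They emphasized that the scheme is explicit, and hence suited to parallel computation at large scale. The same holds for the algorithms of Chambolle and Pock \cite{CP}, Condat \cite{Con} and Yan \cite{Yan}. The standard accelerated estimate for such schemes \cite{CP} bounds $\|x^N-x^*\|$ by $1/N$ times an initial distance, which is typically of order $|\Omega|^{1/2}$. This controls the mean square error per pixel. It gives no information about a prescribed pixel until $N$ exceeds $|\Omega|^{1/2}$. Local linear rates \cite{LFP} begin after a problem-dependent time. The grid-independent estimates of Jacobs, L\'eger, Li and Osher \cite{JLLO} concern the objective value and invert a Laplacian at every step.

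After $N$ explicit iterations a pixel has only seen the data within distance $O(N)$. So pixelwise convergence is tied to the influence of remote data on the solution, and we now recall the closest work on that question. Decay of sensitivity has been established for smooth network problems under regularity conditions by Rebeschini and Tatikonda \cite{RT} and by Shin, Anitescu and Zavala \cite{SAZ}. Hajek \cite{Haj} proved uniqueness of balanced loads on infinite lattices, in a model closely related to the dual of anisotropic total variation denoising. Bellettini, Caselles and Novaga \cite{BCN} proved uniqueness without conditions at infinity for the total variation flow in $\R^d$, for every $d$. Louchet and Moisan \cite{LM} observed that total variation denoising behaves much like a local filter on natural images. One might thus expect \eqref{TV} to be local in every dimension. We shall see that it is not.

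With the dual variable scaled as in \cite[Section 4]{CHZ}, PDFP for \eqref{P} reads
\begin{align}\label{PDFP}
 (\mbox{PDFP})\quad\left\{
 \begin{aligned}
 y^{k+1}&=\prox_{\gamma_k f_3}\big((1-\gamma_k)x^k+\gamma_k(a-B^Tv^k)\big),\\
 v^{k+1}&=\prox_{\frac{\lambda}{\gamma_k}f_2^*}\big(v^k+\tfrac{\lambda}{\gamma_k}By^{k+1}\big),\\
 x^{k+1}&=\prox_{\gamma_k f_3}\big((1-\gamma_k)x^k+\gamma_k(a-B^Tv^{k+1})\big),
 \end{aligned}\right.
\end{align}
where $\lambda>0$, $\lambda\|B\|^2<1$ and $0<\gamma_k<2$. In \cite{CHZ} the step $\gamma_k$ is constant. We prove the following results, with constants independent of $\Omega$ and $a$.
\begin{itemize}
\item On any graph of bounded degree, the error of the averaged PDFP iterates at a pixel is bounded by a capacity, for all the parameters allowed in \cite{CHZ} (Theorem \ref{thm:upper}).
\item Capacity also gives the exact order of the best error of local algorithms (Theorem \ref{thm:minimax}). Size-independent pixelwise convergence is possible if and only if the graph is recurrent. On every lattice $\Z^d$, PDFP with $\gamma_k=2/(k+2)$ has the optimal order (Corollary \ref{cor:polya}).
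\item For a discrete total variation in dimension $d\ge3$, size-independent pixelwise convergence is possible if and only if the coarea formula holds, and then the optimal rate is $1/N$ up to logarithms (Theorems \ref{thm:coarea} and \ref{thm:tv}). In \eqref{TV} this happens only for $p=1$. For $d=2$ and $p>1$, PDFP does converge at every pixel uniformly in the size, but no local algorithm has an algebraic rate.
\end{itemize}

Section \ref{sec:setting} fixes the class of problems and the notion of a local algorithm. Section \ref{sec:conv} contains the convergence estimates for PDFP, and Section \ref{sec:lower} the lower bounds. In Section \ref{sec:conn} we draw the consequences for other algorithms and for the models \eqref{FL} and \eqref{TV}.

\section{Local problems and local algorithms}\label{sec:setting}

\subsection{Preliminaries and notations}

Let $\Gamma$ be an infinite connected graph of degree at most $\Delta$. Its vertices are called sites, and $i\sim j$ means that $i$ and $j$ are adjacent. On $\Z^d$ we take $i\sim j$ when $\|i-j\|_\infty=1$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $x|_K$ for the restriction of $x$ to $K$, $\|x\|_K=\|x|_K\|$, and $t^\pm=\max\{\pm t,0\}$. The indicator vector of a set $U$ is $\one_U$.

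A \emph{local problem} is an instance of \eqref{P} in which $\Omega$ is a finite set of sites and
\begin{align*}
 (Bx)_c=B_c(x|_c),\qquad f_2(z)=\sum_c g_c(z_c),\qquad f_3(x)=\sum_{i\in\Omega}h_i(x_i).
\end{align*}
The index $c$ runs over a family of \emph{cells}. A cell is a nonempty set of mutually adjacent sites of $\Omega$, and each site lies in at most $\Delta$ cells. We assume that $\|B_c\|\le1$, that $g_c$ is convex and $\mu$-Lipschitz, and that $h_i$ is proper, lower semi-continuous and convex. In particular $\|B\|^2\le\Delta$, and the domain of $g_c^*$ lies in the ball of radius $\mu$.

The problem has a unique solution $x^*$. It is characterized by the existence of $v^*$ with
\begin{align}\label{opt}
 x^*=\prox_{f_3}(a-B^Tv^*),\qquad v_c^*\in\partial g_c((Bx^*)_c)\ \mbox{ for all }c.
\end{align}

For a finite nonempty set $K$ of sites and an integer $r\geq 1$, let $K_r=\{i:\dist(i,K)\le r\}$ and
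\begin{align*}
 \cE(\psi)=\sum_{\{i,j\}:\,i\sim j}(\psi_i-\psi_j)^2,\qquad
 \capa_r(K)=\min\{\cE(\psi):\ \psi=1\mbox{ on }K,\ \psi=0\mbox{ off }K_r\}.
\end{align*}
The minimizer is the equilibrium potential. The following facts are classical; see \cite[Chapter 2]{LP}.

\begin{lem}\label{lem:cap}
The equilibrium potential $\psi$ takes values in $[0,1]$, satisfies $\sum_{j\sim i}(\psi_j-\psi_i)=0$ for $i\in K_r\setminus K$, and
$\capa_r(K)=\sum_{i\in K}\sum_{j\sim i}(1-\psi_j)$.
The simple random walk on $\Gamma$ is recurrent if and only if $\capa_r(K)\to0$ as $r\to\infty$. On $\Z^d$, for $r\ge2$, the capacity $\capa_r(\{o\})$ of one site has order $1/r$ if $d=1$, $1/\log r$ if $d=2$, and $1$ if $d\ge3$.
\end{lem}

A convex function $G:\R^c\to\R$ satisfies the \emph{coarea formula} if
\begin{align}\label{coarea}
 G(z)=\int_{-\infty}^{\infty}G(\one_{\{z>t\}})\,dt\quad\mbox{for all }z .
\end{align}
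Such a function is positively homogeneous and invariant under the addition of constants. See \cite{CD} for the role of \eqref{coarea} in discrete total variation minimization.

\subsection{Locality of PDFP}

An algorithm is \emph{$r$-local} if its output on any set $K\subset\Omega$ depends only on the sites of $\Omega$ in $K_r$, with their data $(a_i,h_i)$, and on the cells meeting $K_r$, with their data $(B_c,g_c)$. There is no restriction on the amount of computation. The smallest worst-case error of such algorithms on $K$ is
\begin{align*}
 e_r(K)=\inf_{r\text{-local }\hat x}\ \ \sup_{\text{local problems with }\Omega\supset K}\ \|\hat x-x^*\|_K .
\end{align*}
In this infimum we only require locality for the given set $K$.

We always start \eqref{PDFP} from $x^0=\prox_{f_3}(a)$ and $v^0=0$. The primal steps act site by site, and the dual step acts cell by cell. By induction, $x_o^N$ and $y_o^{N+1}$ depend only on the data and the initial values at the sites within distance $N$ of $o$ and at the cells meeting those sites. Thus $N$ iterations with preassigned parameters form an $N$-local algorithm. Moreover,
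\begin{align}\label{bounds}
 \|v_c^k\|\le\mu,\qquad \|v_c^*\|\le\mu,\qquad |x_i^0-x_i^*|\le|(B^Tv^*)_i|\le\Delta\mu .
\end{align}

\section{Convergence analysis}\label{sec:conv}

Throughout this section we write
\begin{align*}
 X^k=x^k-x^*,\qquad Y^k=y^k-x^*,\qquad V^k=v^k-v^*,\qquad W^k=v^{k+1}-v^k .
\end{align*}

\subsection{Pixelwise convergence}

The estimates behind \cite[Lemmas 3.1 and 3.2]{CHZ} hold separately at each site and each cell. We need them in the following form.

\begin{lem}\label{lem:site}
Let $\xi=(1-\gamma_k)X^k$. For every site $i$ and every cell $c$,
\begin{align}
 &|X_i^{k+1}|^2+|Y_i^{k+1}|^2\le2\xi_iY_i^{k+1}-2\gamma_k(B^TV^{k+1})_iY_i^{k+1}+\gamma_k^2|(B^TW^k)_i|^2,\label{site}\\
 &\|V_c^{k+1}\|^2-\|V_c^k\|^2+\|W_c^k\|^2\le\frac{2\lambda}{\gamma_k}\langle V_c^{k+1},(BY^{k+1})_c\rangle.\label{cell}
\end{align}
If $g_c^*$ is $\delta$-strongly convex, then $2\lambda\delta\gamma_k^{-1}\|V_c^{k+1}\|^2$ may be added to the left side of \eqref{cell}.
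\end{lem}
\begin{proof}
By \eqref{opt}, $s=(a-B^Tv^*-x^*)_i$ belongs to $\partial h_i(x_i^*)$. Hence the convex function
$h(t)=\gamma_k(h_i(x_i^*+t)-h_i(x_i^*)-st)$
is nonnegative and vanishes at $0$. Put $X=X_i^{k+1}$, $Y=Y_i^{k+1}$, $p=\gamma_k(B^TV^k)_i$ and $p'=\gamma_k(B^TV^{k+1})_i$. The two primal steps say that $\xi_i-p-Y\in\partial h(Y)$ and $\xi_i-p'-X\in\partial h(X)$. Therefore
\begin{align*}
 (\xi_i-p-Y)(X-Y)\le h(X)-h(Y)\le h(X)-h(0)\le(\xi_i-p'-X)X .
\end{align*}
Expanding the two ends gives
\begin{align*}
 X^2+Y^2+(X-Y)^2\le2\xi_iY-2p'Y-2(p'-p)(X-Y).
\end{align*}
The last term is at most $(p'-p)^2+(X-Y)^2$, which proves \eqref{site}.

The dual step gives $(By^{k+1})_c-\frac{\gamma_k}{\lambda}W_c^k\in\partial g_c^*(v_c^{k+1})$, while $(Bx^*)_c\in\partial g_c^*(v_c^*)$. By monotonicity, with $\delta=0$ in the general case,
\begin{align*}
 \langle V_c^{k+1},(BY^{k+1})_c-\tfrac{\gamma_k}{\lambda}W_c^k\rangle\ge\delta\|V_c^{k+1}\|^2 .
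\end{align*}
The left side of \eqref{cell} equals $2\langle V_c^{k+1},W_c^k\rangle$, so the remaining assertions follow.
\end{proof}

We now add these inequalities with a weight, as in Caccioppoli's inequality for elliptic equations. For $\psi\ge0$ on $\Gamma$ put
\begin{align*}
 \psi_c=\min_{i\in c}\psi_i,\qquad \|x\|_\psi^2=\sum_{i\in\Omega}\psi_i^2x_i^2,\qquad \|v\|_\psi^2=\sum_c\psi_c^2\|v_c\|^2 .
\end{align*}
The coupling terms no longer cancel. Since the dual variables are bounded in every cell, the remainder is controlled by $\cE(\psi)$.

\begin{lem}\label{lem:comm}
If $\|V_c\|\le2\mu$ for all $c$, then for every $Y\in\R^\Omega$,
\begin{align}
 &\Big|\sum_c\psi_c^2\langle V_c,(BY)_c\rangle-\sum_i\psi_i^2(B^TV)_iY_i\Big|\le4\Delta\mu\,\cE(\psi)^{1/2}\|Y\|_\psi,\label{comm1}\\
 &\|B^TV\|_\psi\le\|B\|\,\|V\|_\psi+2\Delta\mu\,\cE(\psi)^{1/2}.\label{comm2}
\end{align}
\end{lem}
\begin{proof}
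Let $\omega_c=\max_{i\in c}\psi_i-\psi_c$. If $\omega_c>0$, it is the increment of $\psi$ along an edge contained in $c$. An edge lies in at most $\Delta$ cells, so $\sum_c\omega_c^2\le\Delta\cE(\psi)$.

The difference in \eqref{comm1} equals $\sum_c\langle V_c,B_c(((\psi_c^2-\psi^2)Y)|_c)\rangle$, where products are taken sitewise. For $i\in c$ we have $0\le\psi_i^2-\psi_c^2\le2\omega_c\psi_i$. Hence the difference is at most $4\mu\sum_c\omega_c\|\psi Y\|_c$ in absolute value. Now use the Cauchy--Schwarz inequality and $\sum_c\|\psi Y\|_c^2\le\Delta\|Y\|_\psi^2$.

For \eqref{comm2}, write $\psi B^TV=B^T((\psi_cV_c)_c)+R$ with $R_i=\sum_{c\ni i}(\psi_i-\psi_c)(B_c^TV_c)_i$. Then
$\|R\|^2\le\Delta\sum_c\omega_c^2\|V_c\|^2\le4\Delta^2\mu^2\cE(\psi)$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\lambda\|B\|^2\le\lambda_0<1$, and let either $\gamma_k\equiv\gamma\in(0,2)$ or $\gamma_k=2/(k+2)$. Put
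\begin{align*}
 T_N=\sum_{k=0}^{N-1}\frac1{\gamma_k},\qquad \bar y^N=\frac1{T_N}\sum_{k=0}^{N-1}\frac{y^{k+1}}{\gamma_k}.
\end{align*}
For every local problem, every $K\subset\Omega$ and every $\psi\ge0$ with $\psi\ge1$ on $K$,
\begin{align}\label{upper}
 \|\bar y^N-x^*\|_K^2\le\frac1{T_N}\sum_{k=0}^{N-1}\frac{\|y^{k+1}-x^*\|_K^2}{\gamma_k}\le C\mu^2\Big(\cE(\psi)+\frac{\|\psi\|^2}{T_N}\Big).
\end{align}
The constant $C$ depends only on $\Delta$, $\lambda$, $\lambda_0$ and, for constant steps, $\gamma$.
\end{theorem}
\begin{proof}
Let $\theta_k=1-|1-\gamma_k|$. Then
\begin{align}\label{xi}
 2\sum_i\psi_i^2\xi_iY_i^{k+1}\le(1-\theta_k)\big(\|X^k\|_\psi^2+\|Y^{k+1}\|_\psi^2\big).
\end{align}
Multiply \eqref{site} by $\psi_i^2/\gamma_k^2$ and \eqref{cell} by $\psi_c^2/\lambda$, and sum over sites and cells. By \eqref{bounds}, Lemma \ref{lem:comm} applies to $V^{k+1}$ and to $W^k$. By \eqref{comm1}, the two coupling terms together are at most
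\begin{align*}
 \frac{8\Delta\mu}{\gamma_k}\cE(\psi)^{1/2}\|Y^{k+1}\|_\psi\le\frac{\theta_k}{2\gamma_k^2}\|Y^{k+1}\|_\psi^2+\frac{32\Delta^2\mu^2}{\theta_k}\cE(\psi).
\end{align*}
From \eqref{comm2} and $(s+t)^2\le s^2/\lambda_0+t^2/(1-\lambda_0)$ we get
\begin{align*}
 \|B^TW^k\|_\psi^2\le\frac1\lambda\|W^k\|_\psi^2+\frac{4\Delta^2\mu^2}{1-\lambda_0}\cE(\psi).
\end{align*}
Altogether,
\begin{align*}
 &\frac{\|X^{k+1}\|_\psi^2}{\gamma_k^2}+\frac{\|V^{k+1}\|_\psi^2}{\lambda}+\frac{\theta_k}{2\gamma_k^2}\|Y^{k+1}\|_\psi^2\\
 &\qquad\le\frac{1-\theta_k}{\gamma_k^2}\|X^k\|_\psi^2+\frac{\|V^k\|_\psi^2}{\lambda}+\Big(\frac{32}{\theta_k}+\frac4{1-\lambda_0}\Big)\Delta^2\mu^2\cE(\psi).
\end{align*}
Both step rules satisfy $(1-\theta_{k+1})/\gamma_{k+1}^2\le1/\gamma_k^2$; for the second rule this is $(k+1)(k+3)\le(k+2)^2$. So the inequalities telescope. In both cases $\theta_k/\gamma_k$ is a positive constant, and the last terms add up to at most $C\mu^2T_N\cE(\psi)$. By \eqref{bounds}, the initial terms are at most $C\mu^2\|\psi\|^2$. This proves the second inequality in \eqref{upper}. The first follows from convexity.
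\end{proof}

\begin{remark}\label{rem:f1}\rm
On $\Z^d$ the result for constant steps extends to $f_1(x)=\frac12\|Ax-a\|^2$, if $A^TA$ only couples adjacent sites and $J=I-\gamma A^TA$ has norm $\eta<1$. Indeed, \eqref{site} then holds for the PDFP iteration of \cite{CHZ} with $\xi=JX^k$. Replace $\psi$ by its convolution with $e^{-t\|\cdot\|_\infty}$. This increases $\psi$, multiplies $\|\psi\|^2$ and $\cE(\psi)$ by at most a constant depending on $t$ and $d$, and makes the ratios of adjacent values at most $e^t$. Hence $\|JX\|_\psi\le(\eta+3^d(e^t-1))\|X\|_\psi$, and for small $t$ the inequality \eqref{xi} holds with $\theta_k=(1-\eta)/2$. The rest of the proof gives \eqref{upper} with $\mu^2+\|x^0-x^*\|_\infty^2$ in place of $\mu^2$, and with $C$ depending also on $\eta$ and $d$.
\end{remark}

\subsection{Convergence rate under the coarea formula}

In this subsection $\Gamma=\Z^d$. We assume that every $G_c=g_c\circ B_c$ satisfies \eqref{coarea}, and that every $B_c$ has a right inverse $R_c$ with $\|R_c\|\le\varrho$. The next lemma is a standard consequence of submodularity.

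\begin{lem}\label{lem:order}
Let $G$ satisfy \eqref{coarea}, and let $v\in\partial G(z)$ and $v'\in\partial G(z')$. Then $\langle v-v',e^{\beta(z-z')}\rangle\ge0$ for every $\beta>0$, where the exponential is taken sitewise.
\end{lem}
\begin{proof}
By \eqref{coarea}, convexity and homogeneity,
\begin{align*}
 G(\one_{U\cup U'})+G(\one_{U\cap U'})=G(\one_U+\one_{U'})\le G(\one_U)+G(\one_{U'}).
\end{align*}
Fix $t\in\R$ and put $w=(z-z'-t)^+$. Then $z-w=\min\{z,z'+t\}$ and $z'+t+w=\max\{z,z'+t\}$. Integrating the last display over the level sets of $z$ and $z'+t$ gives $G(z-w)+G(z'+w)\le G(z)+G(z')$. The subgradient inequalities then yield $\langle v-v',w\rangle\ge0$. Finally, $e^{\beta s}=\int\beta^2e^{\beta t}(s-t)^+dt$.
\end{proof}

Following Nesterov's smoothing \cite{Nes}, replace $f_2^*$ by $f_2^*+\frac\delta2\|\cdot\|^2$. The result is again a local problem, and the dual step of PDFP changes only by a scaling. Let $(x^\delta,v^\delta)$ satisfy \eqref{opt} for this problem.

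\begin{lem}\label{lem:bias}
For $0<\delta\le1/e$ we have $\|x^\delta-x^*\|_\infty\le C\mu\sqrt{\delta\log(1/\delta)}$, where $C$ depends only on $d$, $\Delta$ and $\varrho$.
\end{lem}
\begin{proof}
By scaling we may assume $\mu=1$. Put $w=x^\delta-x^*$ and $b=B^T(v^*-v^\delta)$, so that $|b_i|\le2\Delta$. A scalar proximity operator is nondecreasing and nonexpansive. Hence \eqref{opt} shows that $b_i\ge w_i$ whenever $w_i>0$.

Let $z_c=x^\delta|_c-\delta R_cv_c^\delta$. The optimality condition $v_c^\delta\in\partial g_c((Bx^\delta)_c-\delta v_c^\delta)$ gives $B_c^Tv_c^\delta\in\partial G_c(z_c)$. Also $B_c^Tv_c^*\in\partial G_c(x^*|_c)$. Fix $o\in\Omega$ and define $\beta$ by $\beta\delta=\sqrt{\delta\log(1/\delta)}$, a number in $[\sqrt\delta,1]$. Set
\begin{align*}
 \chi_i=e^{\beta(w_i-\delta\dist(i,o))},\qquad \chi_i^c=e^{\beta((z_c)_i-x_i^*-\delta\dist(c,o))}\quad(i\in c).
\end{align*}
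The exponents differ by at most $(\varrho+1)\beta\delta$, so $|\chi_i^c-\chi_i|\le C\beta\delta\chi_i$. By Lemma \ref{lem:order}, $\langle B_c^T(v_c^\delta-v_c^*),\chi^c\rangle\ge0$. Consequently
\begin{align*}
 \sum_ib_i\chi_i\le\sum_c\langle B_c^T(v_c^\delta-v_c^*),\chi^c-\chi|_c\rangle\le m\sum_i\chi_i,\qquad m=C_1\beta\delta,
\end{align*}
for some constant $C_1\ge1$. Thus $\sum_i(b_i-m)\chi_i\le0$. The terms with $w_i>m$ are positive, and each other term is at least $-(2\Delta+m)e^{\beta m}e^{-\beta\delta\dist(i,o)}$. If $w_o>2m$, it follows that
\begin{align*}
 me^{\beta w_o}\le Ce^{\beta m}\sum_{i\in\Z^d}e^{-\beta\delta\dist(i,o)}\le Ce^{\beta m}(\beta\delta)^{-d}.
\end{align*}
In either case $w_o\le2m+C\beta^{-1}\log(1/\delta)\le C\sqrt{\delta\log(1/\delta)}$. Exchanging the roles of the two solutions gives the same bound for $-w_o$.
\end{proof}

\begin{theorem}\label{thm:coarea}
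Under the assumptions of this subsection, let $\lambda\|B\|^2<1$ and
\begin{align*}
 \gamma_k\equiv\gamma=\frac{2(d+2)\log N}{N},\qquad \delta=\frac{\gamma^2}{\lambda},
\end{align*}
where $N\geq2$ is large enough that $\gamma\le1$ and $\delta\le1/e$. Then PDFP applied to the smoothed problem satisfies
\begin{align*}
 \|x^N-x^*\|_\infty\le C\mu\,\frac{\log^{3/2}N}{N}.
\end{align*}
Here $x^*$ solves the original problem, and $C$ depends only on $d$, $\Delta$, $\varrho$ and $\lambda$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:site} to the smoothed problem, with errors measured from $(x^\delta,v^\delta)$. Summing without weights and using \eqref{xi}, we obtain
\begin{align*}
 \|X^{k+1}\|^2+(1+2\gamma)\frac{\gamma^2}\lambda\|V^{k+1}\|^2\le(1-\gamma)\|X^k\|^2+\frac{\gamma^2}\lambda\|V^k\|^2 .
\end{align*}
So $\|X^k\|^2+(1+\gamma)\gamma^2\lambda^{-1}\|V^k\|^2$ contracts by the factor $(1+\gamma)^{-1}$, from any initial point. This is the linear rate of \cite[Theorem 3.2]{CHZ}.

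Fix $o\in\Omega$. Replace the initial values by those of $(x^\delta,v^\delta)$ at all sites outside $\{o\}_N$ and at all cells not meeting $\{o\}_N$. This does not change $x_o^N$. By \eqref{bounds}, the contracted quantity is now initially at most $C\mu^2N^d$. Therefore
\begin{align*}
 |x_o^N-x_o^\delta|^2\le C\mu^2N^de^{-\gamma N/2}=C\mu^2N^{-2}.
\end{align*}
Lemma \ref{lem:bias} completes the proof.
\end{proof}

\section{Lower bounds}\label{sec:lower}

Each lower bound in this section comes from two problems which differ only in the values of $a$ at distance $r+1$. An $r$-local algorithm gives the same answer for both. On one of them its error is at least half the distance between the two solutions.

\subsection{General local problems}

\begin{theorem}\label{thm:minimax}
For every graph $\Gamma$ as above, every finite nonempty $K$ and every $r\ge1$,
\begin{align*}
 \frac\mu9\,\capa_r(K)^{1/2}\le e_r(K)\le4\Delta\mu\,\capa_r(K)^{1/2}.
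\end{align*}
The lower bound already holds for $f_2=\mu\|\cdot\|_1$, $f_3=0$ and matrices $B$ with two nonzero entries in each row.
\end{theorem}
\begin{proof}
Let $\psi$ be the equilibrium potential.

We first prove the upper bound. Discard the cells that do not meet $K_r$, put $a_i=0$ and $h_i=0$ outside $K_r$, and solve the remaining problem exactly. The values on $K$ of its solution $\hat x$ use only the permitted data. Let $\hat v$ be a dual solution, $Y=\hat x-x^*$, and $V_c=\hat v_c-v_c^*$ on the retained cells. By \eqref{opt} and monotonicity, $Y_i^2\le-(B^TV)_iY_i$ for $i\in K_r\cap\Omega$, and $\langle V_c,(BY)_c\rangle\ge0$. Then \eqref{comm1} gives $\|Y\|_\psi^2\le4\Delta\mu\,\cE(\psi)^{1/2}\|Y\|_\psi$, which proves the bound.

For the lower bound let $\Omega=K_{r+1}$ and $p=2-\psi$. Put $m_i=1$ on $\Omega\setminus K_r$, and
\begin{align*}
 m_i=\sum_{j\sim i}(p_j^2-p_i^2)=\sum_{j\sim i}(p_j-p_i)^2+2p_i\sum_{j\sim i}(p_j-p_i)\qquad(i\in K_r).
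\end{align*}
By Lemma \ref{lem:cap}, $m_i\ge(p_j-p_i)^2$ whenever $j\sim i$, and $\sum_{i\in K}m_i\ge2\capa_r(K)$. Define $u_i=\frac\mu6\sqrt{m_i}$.

As cells we take the edges $c=\{i,j\}$ with $p_i\ne p_j$, oriented arbitrarily. At such an edge $u_i,u_j>0$, and we set
\begin{align*}
 b_c=\frac{\min\{u_i,u_j\}}{\sqrt2},\qquad (Bx)_c=b_c\Big(\frac{x_i}{u_i}-\frac{x_j}{u_j}\Big),\qquad v_c=\frac{\mu^2}{36}\,\frac{p_i^2-p_j^2}{b_c}.
\end{align*}
Then $\|B_c\|\le1$ and $Bu=0$. Since $|p_i^2-p_j^2|\le4|p_i-p_j|$ and $b_c\ge\mu|p_i-p_j|/(6\sqrt2)$, we have $|v_c|\le\mu$. Thus $v\in\partial f_2(Bu)$, and $u$ solves \eqref{P} for the data $a=u+B^Tv$.

If $i\in K_r$ and $u_i>0$, then $(B^Tv)_i=-\mu^2m_i/(36u_i)=-u_i$. If $u_i=0$, no cell contains $i$. Hence $a$ vanishes on $K_r$. The zero data have the solution $0$, so
\begin{align*}
 e_r(K)\ge\tfrac12\|u\|_K\ge\frac{\sqrt2}{12}\,\mu\capa_r(K)^{1/2},
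\end{align*}
and $\sqrt2/12>1/9$.
\end{proof}

\begin{cor}\label{cor:polya}
Let $\lambda=1/(2\Delta)$ and let $o$ be a site.
\begin{itemize}
\item[(i)] If $\Gamma$ is recurrent, then $|\bar y_o^N-x_o^*|\to0$ uniformly over all local problems containing $o$, for both step rules of Theorem \ref{thm:upper}. If $\Gamma$ is transient, then $\inf_re_r(\{o\})>0$.
\item[(ii)] On $\Z^d$, for $N\geq 2$, the error $e_N(\{o\})$ has order $\mu N^{-1/2}$ if $d=1$, $\mu(\log N)^{-1/2}$ if $d=2$, and $\mu$ if $d\ge3$.
\item[(iii)] On $\Z^d$, PDFP with $\gamma_k=2/(k+2)$ satisfies $\|\bar y^N-x^*\|_K\le Ce_N(K)$ for every $K\subset\Omega$ of diameter at most $N$, where $C$ depends only on $d$ and $\Delta$.
\end{itemize}
\end{cor}
\begin{proof}
On a recurrent graph, take in \eqref{upper} an equilibrium potential of small energy, and then let $N\to\infty$. The rest of (i) and all of (ii) follow from Theorem \ref{thm:minimax} and Lemma \ref{lem:cap}. For (iii), use the equilibrium potential with $r=N$. It is supported in a cube of side $O(N)$, so Poincar\'e's inequality gives $\|\psi\|^2\le CN^2\cE(\psi)$. Since $T_N=N(N+3)/4$, the right side of \eqref{upper} is at most $C\mu^2\capa_N(K)$.
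\end{proof}

\subsection{Discrete total variations}

The matrix in Theorem \ref{thm:minimax} was built for the purpose. We now fix a translation invariant regularizer on $\Z^d$, and only the image $a$ is at our disposal.

Let the stencil $S$ be $\{0,e_1,\dots,e_d\}$ or $\{0,1\}^d$, and let the cells be the translates of $S$. Let $G:\R^S\to\R$ be convex, positively homogeneous, invariant under the addition of constants, and positive on nonconstant vectors. We call
\begin{align*}
 f_2(Bx)=\sum_{c\subset\Omega}G(x|_c)
\end{align*}
a \emph{discrete total variation}. The first stencil covers every norm of the forward difference gradient, and the second covers multilinear finite elements. Constants in this subsection may depend on $G$ and $d$.

Put $D=\partial G(0)$. This is a compact convex set of vectors with zero sum, and it contains all sufficiently small vectors with zero sum. We have $\partial G(z)=\{v\in D:\langle v,z\rangle=G(z)\}$. Define the set of \emph{admissible vectors} at $z$ by
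\begin{align*}
 \cA(z)=D-\partial G(z).
\end{align*}
It is convex, contains $0$, and is unchanged if $z$ is multiplied by a positive number or shifted by a constant. For constant $z$ it contains $D$. Vectors indexed by a cell are extended by zero to all sites.

\begin{lem}\label{lem:pair}
Let $\Omega=\{o\}_{r+1}$, let $u\ge0$ on $\Omega$, and let $\zeta_c\in\cA(u|_c)$ for the cells $c\subset\Omega$. Suppose that
\begin{align}\label{balance}
 u_i=\sum_c(\zeta_c)_i\quad\mbox{for all }i\in\{o\}_r .
\end{align}
Then there are data $a$ and $a'$, bounded by $C+\|u\|_\infty$ and equal on $\{o\}_r$, whose solutions are $0$ and $u$. This holds both for $f_3=0$ and for the constraint $x\ge0$. With the constraint, \eqref{balance} is only needed where $u_i>0$.
\end{lem}
\begin{proof}
Write $\zeta_c=v_c-v_c'$ with $v_c\in\partial G(0)$ and $v_c'\in\partial G(u|_c)$. Take $a=\sum_cv_c$ and $a'=u+\sum_cv_c'$. The optimality conditions hold at $0$ and at $u$, respectively, and \eqref{balance} says that $a_i=a_i'$. Both solutions are nonnegative. With the constraint, we may lower $a_i$ and $a_i'$ to their minimum wherever $u_i=0$, without changing the solutions.
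\end{proof}

It is helpful to read \eqref{balance} as a supply problem. Site $i$ lies at height $u_i$ and must receive the amount $u_i$. Each cell moves supply between its sites. A cell on which $u$ is constant can move small amounts in any direction. The next lemma shows that the failure of the coarea formula provides a cell which moves supply uphill, at a controlled cost to its lower sites.

\begin{lem}\label{lem:lever}
Suppose that $G$ does not satisfy \eqref{coarea}, and let $\kappa>1$. Then there are a nonempty proper subset $U\subset S$, a number $s\in(0,1)$, a vector $w\in\R^S$ and a vector $\zeta\in\cA(w)$ such that
\begin{align*}
 w=1\mbox{ on }U,\qquad \max_{S\setminus U}w=s,\qquad \min_{S\setminus U}w=0,
\end{align*}
and
\begin{align}\label{lever}
 b_+>s^\kappa b_-,\qquad\mbox{where}\quad b_+=\sum_{\sigma\in U}\zeta_\sigma,\quad b_-=\sum_{\sigma\in S\setminus U}\zeta_\sigma^- .
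\end{align}
\end{lem}
\begin{proof}
We claim that there are a nonconstant $z$ and $v'\in\partial G(z)$ with $\langle v',\one_U\rangle<G(\one_U)$, where $U$ is the set on which $z$ is maximal. Suppose not. Given a nonconstant $z$, let $t_1>t_2$ be its two largest values and put $z'=\min\{z,t_2\}$. The convex function $t\mapsto G(z'+t\one_U)$ then has the subgradient $G(\one_U)$ at every $t>0$. Hence $G(z)=G(z')+(t_1-t_2)G(\one_U)$. Induction on the number of values of $z$ gives \eqref{coarea}, a contradiction.

Fix $z$, $v'$ and $U$ as in the claim, and let
\begin{align*}
 F=\{y:G(y)=\langle v',y\rangle\},\qquad Z_t=\{y:\ y=1\mbox{ on }U,\ 0\le y\le t\mbox{ on }S\setminus U\}.
\end{align*}
The set $F$ is closed, and invariant under positive scaling and the addition of constants. A normalization of $z$ lies in $F\cap Z_t$ for some $t<1$, whereas $F\cap Z_0=\emptyset$. By compactness there is a smallest $s\in(0,1)$ for which $F\cap Z_s$ contains a vector $w$. By minimality, $\max_{S\setminus U}w=s$. The minimum $m$ of $w$ is $0$, since otherwise $(w-m)/(1-m)$ would give a smaller $s$. Also $v'\in\partial G(w)$.

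Since $s^\kappa<s$, the function $G(y)-\langle v',y\rangle=\max_{v\in D}\langle v-v',y\rangle$ is positive on the compact convex set $Z_{s^\kappa}$. By the minimax theorem there is $v\in D$ with $\langle v-v',y\rangle>0$ for all $y\in Z_{s^\kappa}$. Put $\zeta=v-v'$. To obtain \eqref{lever}, take for $\sigma\notin U$ the value $y_\sigma=s^\kappa$ if $\zeta_\sigma<0$, and $y_\sigma=0$ otherwise.
\end{proof}

\begin{remark}\rm
For the isotropic total variation and $\kappa=2$, one may take $(w_0,w_{e_1},w_{e_2})=(0,1,\frac34)$ and $(\zeta_0,\zeta_{e_1},\zeta_{e_2})=\frac1{65}(6,8,-14)$, with all other entries zero. This comes from the unit dual vectors $(\frac{12}{13},\frac5{13})$ and $(\frac45,\frac35)$, and \eqref{lever} reads $8>\frac9{16}\cdot14$.
\end{remark}

We next connect such cells. A \emph{pipe} is a finite union of cells in which any two of these cells are joined by a chain of overlapping ones. Every function with zero sum on a pipe is a sum of functions with zero sum on its cells. By finite dimensionality, these can be chosen bounded by a constant, depending on the pipe, times the maximum norm of the given function.

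\begin{lem}\label{lem:wire}
Let $d\ge3$. Take finitely many disjoint abstract copies of $S$, called junctions. Divide their sites into classes so that every junction meets at least two classes, and call three of the classes mains. Then there are an integer $L$, a placement of the junctions as cells of $\Z^d$, and for every class a pipe containing its sites, with the following properties.
\begin{itemize}
\item[(a)] All pipes lie within distance $L/4$ of $[0,L]^d$. The pipes that are not mains lie in $(0,L)^d$.
\item[(b)] Translates by $L\Z^d$ of pipes of different classes are disjoint.
\item[(c)] Each main $P$ meets $P+Le_l$ for $l=1,2,3$.
\end{itemize}
\end{lem}
\begin{proof}
We first attach disjoint arms to the sites of $S$. Let $\tau$ be a cyclic permutation of $S$ for the first stencil, and let $\tau\sigma=(1,\dots,1)-\sigma$ for the second. The arm of $\sigma$ consists of the cells $n(\sigma-\tau\sigma)+S$, $n\ge1$. Its first cell contains $\sigma$, and consecutive cells overlap.

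For the second stencil, the arms lie in different orthants about $(\frac12,\dots,\frac12)$. For the first, use barycentric coordinates, in which the points of $S$ are the unit vectors of $\R^{d+1}$. For $\sigma\ne\sigma'$ we have $\langle\sigma-\tau\sigma,\sigma'-\tau\sigma'\rangle\le0$. So $n(\sigma-\tau\sigma)-n'(\sigma'-\tau\sigma')$ has squared norm at least $4$ for $n,n'\ge1$, while the elements of $S-S$ have squared norm at most $2$. In both cases the arms are disjoint and point in different directions.

Now choose distinct rational points in $(0,1)^d$, one for each junction. From each point draw short segments with rational endpoints in the directions $\sigma-\tau\sigma$. For each main and each $l\le3$, choose rational points $q$ and $q+e_l$ in the relative interiors of opposite faces of the cube, all these points being distinct. Class by class, join the outer ends of its segments, and its boundary points if it is a main, by polygonal arcs running through the open cube. A finite union of segments does not disconnect an open cube of dimension at least three. So the arcs can avoid all segments and arcs of the other classes.

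Dilate this figure by a large multiple $L$ of the denominators. Replace the short segments by initial parts of the arms. Replace each arc by the cells based at the points of a lattice path with steps $\pm e_l$, which has the same endpoints and stays within bounded distance of the arc. Arms at the same junction are disjoint. All other parts of different classes are at distance proportional to $L$, also modulo $L\Z^d$. Thus (a)--(c) hold for large $L$.
\end{proof}

\begin{theorem}\label{thm:tv}
Fix a discrete total variation, and let $f_3=0$ or let $f_3$ impose $x\ge0$. For every $r\ge1$ there are two images on the cube $\Omega=\{o\}_{r+1}$, bounded independently of $r$ and differing only on the boundary of the cube, whose solutions differ at the center $o$ by at least
\begin{itemize}
\item[(i)] $c/r$, for every $G$ and $d$;
\item[(ii)] $c$, if $d\ge3$ and $G$ does not satisfy the coarea formula;
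\item[(iii)] $c_\eta r^{-\eta}$ for any prescribed $\eta\in(0,1)$, if $d=2$, $S=\{0,e_1,e_2\}$, $G$ does not satisfy the coarea formula, and $f_3$ imposes $x\ge0$.
\end{itemize}
The constants $c,c_\eta>0$ do not depend on $r$. Every $r$-local algorithm has at least half of this error at $o$ on one of the two images.
\end{theorem}
\begin{proof}
In each case we apply Lemma \ref{lem:pair}.

\emph{Part (i).} Take $o=0$ and $u\equiv t$. On the cell $i+S$ put $\zeta_c=t\,i_1(\one_{\{i\}}-\one_{\{i+e_1\}})$. Then \eqref{balance} holds, and all $\zeta_c$ lie in $D$ if $t=c/r$ with $c$ small.

\emph{Part (ii).} We construct $u$ and admissible vectors $\zeta_c$ satisfying \eqref{balance} on all of $\Z^d$, with $0\le u\le\eps$ and $u_o=\eps>0$ at some site $o$. Take $U,s,w,\zeta$ from Lemma \ref{lem:lever} with $\kappa=2$. Below, $C$ is independent of $\eps$ and of the position in $\Z^d$.

\emph{Step 1: pumps.} We use junctions of two kinds. At a \emph{lever}, $u$ will be a positive multiple of $w$, so that $t\zeta$ is admissible for $t\in[0,1]$. At a \emph{valve}, the site $0\in S$ belongs to an upper class and the other sites to one lower class, and $u$ will be at least as large on the upper class as on the lower. If $v''\in\partial G(\one_{\{0\}})$, then $-tv''$ is admissible at a valve for $t\in[0,1]$. Since $v''_0=G(\one_{\{0\}})>0$ and $v''$ has zero sum, a valve can pass any small nonnegative amount from its upper class to its lower class.

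Call the three mains $P_0$, $P_1$ and $Q$. For each $\iota\in\{0,1\}$ we form a \emph{pump of type $\iota$} as follows. It has one lever, whose sites in $U$ belong to $P_\iota$. Each remaining site $\sigma$ of the lever belongs to a class of its own, called the link $\sigma$. For each link there is a valve from $P_{1-\iota}$ down to the link, and a valve from the link down to $Q$. Apply Lemma \ref{lem:wire} to these two pumps.

\emph{Step 2: the function $u$.} Repeat the configuration at the positions $L\alpha$, $\alpha\in\Z_+^3\times\{0\}^{d-3}$. Write $|\alpha|=\alpha_1+\alpha_2+\alpha_3$, and call $\{|\alpha|=n\}$ the $n$th layer. Let $n_{-1}=0$ and $n_j=\lceil Hs^{-j}\rceil$ for $j\ge0$, with $H$ so large that $n_j-n_{j-1}\ge4$ for all $j\ge0$. The \emph{pieces of level $j$} are the pipes
\begin{align*}
 P_{j\bmod2}+L\alpha,\qquad n_{j-1}\le|\alpha|\le n_j .
\end{align*}
By (a) and (b), pieces of different levels are disjoint. Put $u=\eps s^j$ on the pieces of level $j$. In layer $n_j$, the pumps of type $j\bmod2$ are called active, and we put $u=\eps s^jw_\sigma$ on their link $\sigma$. Put $u=0$ at all other sites, in particular on the pipes $Q+L\alpha$.

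At the lever of an active pump, $u$ equals $\eps s^jw$. Its valves lead from height $\eps s^{j+1}$ to height $\eps s^jw_\sigma$, and from there to height $0$. These heights are nonincreasing, as required. We run the pump at rate $t\ge0$ by putting $t\zeta$ on the lever, passing to each link $\sigma$ the amount $t\zeta_\sigma^-$ plus the sum of $u$ over the link, and passing $t\zeta_\sigma^+$ from the link to $Q$. Each link then receives in total exactly the sum of $u$ over it. The pump delivers $tb_+$ to level $j$, takes at most $tb_-+C\eps s^{j+1}$ from level $j+1$, and discharges at most $Ct$ into $Q$. The junctions of inactive pumps carry the zero vector.

\emph{Step 3: the flows.} We spread demands outward with the transition probabilities of P\'olya's urn, as in the proof of transience of $\Z^3$ in \cite{LeP}:
\begin{align}\label{urn}
 \pi(\alpha,\alpha+e_l)=\frac{\alpha_l+1}{|\alpha|+3},\qquad\mbox{so that}\quad
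 \sum_{l:\,\alpha_l>0}\pi(\alpha-e_l,\alpha)=\frac{|\alpha|}{|\alpha|+2}.
\end{align}
Assign each site of level $j$ to one piece containing it. Let $m_j(\alpha)\le C\eps s^j$ be the sum of $u$ over the sites assigned to the piece $\alpha$. Define demands $q_j(\alpha)\ge0$ recursively, level by level. In layer $n_{j-1}$, let $q_j(\alpha)$ be $m_j(\alpha)$ plus the amount taken by the active pump at $\alpha$; there is no such pump for $j=0$. In the later layers of level $j$ let
\begin{align*}
 q_j(\alpha)=m_j(\alpha)+\sum_{l:\,\alpha_l>0}\pi(\alpha-e_l,\alpha)\,q_j(\alpha-e_l).
\end{align*}
If $|\alpha|<n_j$, the piece $\alpha$ takes the amount $\pi(\alpha,\alpha+e_l)q_j(\alpha)$ from the piece $\alpha+e_l$, for $l=1,2,3$. If $|\alpha|=n_j$, it is supplied by its pump, run at the rate $q_j(\alpha)/b_+$. In this way each piece receives the net amount $m_j(\alpha)$. Finally, each pipe $Q+L\alpha$ passes all that it receives to the pipes $Q+L(\alpha+e_l)$, in the proportions $\pi$.

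\emph{Step 4: all amounts are $O(\eps)$.} By \eqref{urn}, the quantity $(n+1)(n+2)\max_{|\alpha|=n}q_j(\alpha)$ grows by at most $C\eps s^jn_j^2$ from one layer of level $j$ to the next. Let $M_j$ be its maximum over the layers of level $j$, and $M_{-1}=0$. Then
\begin{align*}
 M_j\le\frac{b_-}{b_+}M_{j-1}+C\eps s^jn_j^3\le\frac{b_-}{b_+}M_{j-1}+C\eps s^{-2j}.
\end{align*}
By \eqref{lever}, $s^2b_-/b_+<1$. Hence $M_j\le C\eps s^{-2j}$, and
\begin{align*}
 q_j(\alpha)\le\frac{M_j}{(n_{j-1}+1)^2}\le C\eps .
\end{align*}
In the same way, the amount passing through a pipe $Q+L\alpha$ in layer $n$ is at most
$C(n+1)^{-2}\sum_{j:\,n_j\le n}M_j\le C\eps$.

\emph{Step 5: conclusion.} By (c), neighboring pieces of the same level have a common site, and so do neighboring copies of $Q$. Record each transfer between two such pipes at a common site, with opposite signs in the two pipes. By Steps 2--4, the function $u$ minus the sum of all junction vectors is then a sum of functions, one for each piece, active link and copy of $Q$. Each of these is supported on its pipe, has zero sum, and is bounded by $C\eps$.

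Decompose each of them into functions with zero sum on the cells of its pipe. There are finitely many shapes of pipes, and each cell lies in a bounded number of pipes. So each of these cells receives a vector of size at most $C\eps$. The function $u$ is constant on these cells, and none of them is a junction, since a junction meets two classes. For a small fixed $\eps>0$, therefore, all these vectors and all junction vectors are admissible. This proves \eqref{balance} on $\Z^d$. Take for $o$ any site of level $0$.

\emph{Part (iii).} Apply Lemma \ref{lem:lever} with $\kappa=1/(1-\eta)$. Since $S$ has three points, $w$ takes the values $1$, $s$, $0$ at sites $\sigma_1$, $\sigma_2$, $\sigma_3$, respectively. Every $\zeta\in\cA(w)$ satisfies $\langle\zeta,w\rangle\le0$. As $\zeta_{\sigma_1}=b_+>0$, we get $-b_-\le\zeta_{\sigma_2}<0$. By the last assertion of Lemma \ref{lem:pair}, no balance is needed at $\sigma_3$. So links, valves and the main $Q$ can be dropped.

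Tile the quadrant by the squares $L\alpha+[0,L]^2$, $\alpha\in\Z_+^2$, with $L$ large and even. Let $n_{-1}=-1$ and $n_j=\lceil Hs^{-\kappa j}\rceil$, with $H$ large. For $n_{j-1}<|\alpha|<n_j$, the piece $\alpha$ of level $j$ is the cross-shaped pipe joining the midpoints of the four sides of its square. In each square with $|\alpha|=n_j$, $j\ge0$, and $\alpha_1\ge1$, place a lever at the center. Join $\sigma_1$ to the midpoint of the left side, and $\sigma_2$ to the midpoint of the right side. Use two disjoint pipes which begin with the arms of these sites, avoid $\sigma_3$, and otherwise stay away from the boundary of the square. Only two arcs from a common point are needed, so the dilation argument of Lemma \ref{lem:wire} applies in the plane. Add these pipes to the pieces $\alpha-e_1$ and $\alpha+e_1$, respectively. Put $u=\eps s^j$ on level $j$ and $u=0$ elsewhere, and let $o$ be a site of the piece $\alpha=0$.

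Define the demands as in Step 3, now with $\pi(\alpha,\alpha+e_l)=(\alpha_l+1)/(|\alpha|+2)$. Every piece in layer $n_j-1$ is supplied by the lever on its right. That lever takes at most $b_-/b_+$ times as much from a piece in layer $n_j+1$, and different levers use different pieces. The incoming probabilities at $\alpha$ now sum to $|\alpha|/(|\alpha|+1)$. So the maximum $M_j$ of $(|\alpha|+1)q_j(\alpha)$ over level $j$ satisfies
\begin{align*}
 M_j\le\Big(1+\frac2H\Big)\frac{b_-}{b_+}M_{j-1}+C\eps s^jn_j^2 .
\end{align*}
For large $H$ the coefficient of $M_{j-1}$ is less than $s^{-\kappa}$, while $s^jn_j^2$ grows at the faster geometric rate $s^{1-2\kappa}$. Hence $M_j\le C\eps s^jn_j^2$ and
\begin{align*}
 q_j(\alpha)\le C\eps s^jn_j\le C\eps n_j^{1-1/\kappa}=C\eps n_j^\eta .
\end{align*}
Only levels with $n_j\le Cr$ meet $\Omega$. As in Step 5, the vectors on all cells of $\Omega$ are admissible if $\eps=c_\eta r^{-\eta}$ with $c_\eta$ small.
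\end{proof}

\begin{remark}\rm
The proof of (ii) gives one bounded image on $\Z^d$ for which the optimality conditions have two different bounded solutions, $0$ and $u$, both tending to zero at infinity. Theorem \ref{thm:tv} is also unaffected by extra Lipschitz convex terms that involve only boundary sites, such as the truncated differences of a Neumann discretization. Their subgradients can be added to the boundary values of the data.
\end{remark}

\section{Connections to other algorithms}\label{sec:conn}

Table \ref{tab} collects the worst-case error at one pixel after $N$ iterations. Its upper bounds are attained by PDFP, averaged or smoothed as in Section \ref{sec:conv}. Its lower bounds hold for all $N$-local algorithms.

\begin{table}[ht]\small\centering
\caption{Best error at one pixel of $\Z^d$, uniformly in the size of the image and up to constants. The planar lower bound in the last row is for forward differences and the constraint $x\ge0$.}\label{tab}
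\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
 & $d=1$ & $d=2$ & $d\ge3$\\\hline
All local problems & $N^{-1/2}$ & $(\log N)^{-1/2}$ & $1$\\\hline
Total variation with coarea formula & \multicolumn{3}{c|}{between $N^{-1}$ and $N^{-1}\log^{3/2}N$}\\\hline
Total variation without coarea formula & does not occur & $O((\log N)^{-1/2})$, not $O(N^{-\eta})$ & $1$\\\hline
\end{tabular}
\end{table}

The fused LASSO model \eqref{FL} and the model \eqref{TV} with $p=1$ satisfy the assumptions of Theorem \ref{thm:coarea}, with edges as cells. For $p>1$ and $d\ge2$ the coarea formula fails. Indeed, let $z_{e_1}=1$, $z_{e_2}=-1$, and let the other entries vanish. Then the two sides of \eqref{coarea} are $2^{1/p}\mu_1$ and $2\mu_1$. So the isotropic regularizer with nonnegativity constraint, which is used for image restoration in \cite{CHZ}, belongs to the last row.

With preassigned steps and a local initialization, $N$ iterations of the algorithms in \cite{CP,Con,Yan} are $O(N)$-local. Thus the lower bounds apply to them. They also apply after any diagonal preconditioning computed from $B$, because the two problems in each proof have the same matrix. A convolutional network with a receptive field of radius $r$ is $r$-local. So is the exact solution of the problem on overlapping tiles of diameter at most $r$. For isotropic denoising in three dimensions, no fixed choice of receptive field or tile size approximates the solution to arbitrary accuracy on all volumes.

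Line searches, restarts and Anderson acceleration use inner products over the whole image, so they are not local. They do not escape Theorem \ref{thm:tv}(ii), as long as the same local update is applied at every pixel. To see this, put two disjoint copies of $\Omega$ in one box. Let $x^*=u$ on the first copy and $x^*=0$ elsewhere. In the notation of Lemma \ref{lem:pair}, choose the subgradients $v_c'$ on the cells of the first copy, $v_c$ on those of the second, and any subgradients at $x^*$ on the remaining cells. Let $a$ be $x^*$ plus their sum, so that $x^*$ is the solution. The two centers see identical data within distance $r$. They therefore receive identical values during $r$ rounds of communication between neighbors, whatever global coefficients are used. Their true values differ by $\eps$.

Methods that solve a global linear system at each step, such as the one in \cite{JLLO}, are not covered by our lower bounds.

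\section{Conclusion}

We have shown that the pixelwise accuracy of fully splitting schemes is governed by capacity, and that PDFP with decreasing steps and averaging is optimal for the class of local problems on every lattice $\Z^d$. For discrete total variations in three or more dimensions, the coarea formula separates a rate of nearly $1/N$ from the absence of any size-independent rate. In particular, there is a fixed accuracy which no explicit local scheme can guarantee at every voxel of an isotropic denoising problem in fewer iterations than a constant times the side length of the volume.

These are worst-case statements. The images in Theorem \ref{thm:tv} are specially constructed, and we have not tried to make its constants large. Theorem \ref{thm:upper} concerns averages over the iterations and does not bound the last iterate. We have also not determined the exact order in the planar entry of the last row of Table \ref{tab}, or treated lower bounds for wider stencils such as upwind differences.

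\end{document}
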